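# Contrast Feature Selection with Labeled and Unlabeled Data: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the selection of features that separate two classes almost as well as the best $m$ out of $n$ features. Labels may be noisy and features arbitrarily dependent. Let $k$ be the number of cells in an $m$-dimensional histogram and $L$ the logarithm of the number of $m$-subsets. For a fixed accuracy, we show that $O(\sqrt{kL}+L)$ labeled and $O(k+L)$ unlabeled observations suffice to select $O(m)$ features that compete with every $m$-subset. The guarantee holds simultaneously for the Bayes error and all Lipschitz informational distances. Training a classifier, by comparison, takes order $k$ labels. We prove that the number of labels is optimal in order, and that at this number of labels neither the total sample size nor the number of retained features can be reduced in order. Without unlabeled data, $\Omega(k/\ln k)$ labels are necessary even to discard half of the features.

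## 1. INTRODUCTION

In monitoring and diagnostics, sensor readings are cheap, while labels have to be supplied by experts. Features are often informative only jointly, and the number $k$ of cells in their joint histogram grows exponentially with their number $m$. This raises a basic question: can informative features be selected from far fewer labels than it takes to train a classifier on them?

Selection methods are usually divided into embedded methods, wrappers, and filters [1]. Filters based on the Kullback–Leibler distance [2] compare distributions directly and train no classifier. Tsurko and Michalski [3] proposed a filter that assumes no parametric model. It contrasts the histograms of the two classes and corrects the empirical contrast by a Rademacher penalty. They obtain a lower confidence bound for their functional, but do not determine how much data the selection problem requires.

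Let $L$ be of order $\ln\binom nm$. Uniform convergence [4] solves the problem to a fixed accuracy with $O(k+L)$ labels, which is also the cost of training. Optimal estimators of the total variation distance between two histograms save only a factor $\ln k$ [5]. Beretta, Harms, and Koch [6] showed that $\Theta(\sqrt{kL}+L)$ labels are necessary and sufficient when the label is an exact function of $m$ binary features. Their rule rejects a subset after one inconsistent pair of observations, so it does not tolerate noise. Iyer, Tal, and Whitmeyer [7] treat noise by comparing $m$ features with $O(m/\varepsilon^2)$ features, where $\varepsilon$ is the accuracy. They require the uniform distribution and the ability to query arbitrary points.

For classification itself, unlabeled data do not change the worst-case order of the number of labels, although they help for particular distributions [8]. They are known to help feature selection in Gaussian mixtures [9]. Kong and Valiant [10] estimate the variance explained by the best linear predictor in dimension $k$ from $O(\sqrt k)$ labels, when the covariance is known or estimated from unlabeled data. That method relies on the quadratic loss, and their results for classification error assume a Gaussian logistic model.

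In this work, we answer the question without assumptions on the distribution.

1. With unlabeled data and a constant-factor allowance in the number of features, the noiseless rate $\sqrt{kL}+L$ is attained under arbitrary noise, for all criteria at once (Theorem 1).
2. Without unlabeled data, any fixed level of noise raises the cost to $\Omega(k/\ln k)$, even if half of all features may be kept (Theorem 2).
3. The allowance used in Theorem 1 is necessary up to an absolute constant (Theorem 3).

To our knowledge, no rule with $O(k^{1-c})$ labels, for an absolute $c>0$, was previously known in this setting.

Several ingredients have earlier sources. Comparing experiments by simulating one from another is due to Blackwell and Le Cam [11, 12], and was applied to feature learning in [13]. Synthetic copies of features are used in the knockoff method [14], which assumes their distribution to be known. Our stopping argument is an energy argument as in [15], and one guarantee for many losses is the goal of omniprediction [16]. Cell splitting comes from distribution testing [17], and moment matching for Poisson mixtures from [5, 18]. The new elements are a construction of adequate copies from only $O(k+L)$ unlabeled observations, and a random distribution that hides the entire informative subset.

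## 2. METHOD OF CONTRASTING FEATURES WITH THEIR COPIES

### 2.1. Selection Criteria

Let $(x,y)$ have an unknown distribution, where $y\in\{-1,1\}$ and each of the $n$ coordinates of $x$ takes $\tau$ values, for example the numbers of histogram intervals. A set of $m$ features defines a histogram with $k=\tau^m$ cells. We observe $\ell$ independent labeled objects and $u$ further independent objects without labels, and put $N=\ell+u$.

For a set of features $S$, let $f_S=\mathbb E[y\mid x_S]$. A convex function $\varphi$ on $[-1,1]$ defines the criterion
$$J_\varphi(S)=\mathbb E\,\varphi(f_S).$$
The basic criteria are
$$W_\theta(S)=\mathbb E|f_S-\theta|,\qquad \theta\in[-1,1].$$
In particular, the Bayes error on $S$ is $\operatorname{err}(S)=(1-W_0(S))/2$. We look for a small set $T$ such that
$$W_\theta(T)\ge W_\theta(S)-\varepsilon\quad\text{for all }\theta\in[-1,1]\text{ and all }|S|=m.\tag{1}$$
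An *$(r,\varepsilon)$-selector* is a rule, possibly randomized, that returns at most $r$ features and achieves (1) with probability at least $3/4$ under every distribution.

A convex $\varphi$ with Lipschitz constant $B$ equals an affine function plus $\frac12\int|f-\theta|\,\varphi''(d\theta)$, where $\varphi''$ has mass at most $2B$. Since $\mathbb Ef_S=\mathbb Ef_T$, condition (1) gives
$$J_\varphi(T)\ge\max_{|S|=m}J_\varphi(S)-B\varepsilon\tag{2}$$
for all such $\varphi$ simultaneously.

The symmetrized Kullback–Leibler distance between the classes, which is the target of [3], corresponds to
$$\varphi(f)=(g_+-g_-)\ln\frac{g_+}{g_-},\qquad g_\pm=\frac{1\pm f}{2P(y=\pm1)}.$$
If $b\le P(y=1\mid x)\le1-b$ for some $b>0$, then (2) applies to it with $B$ depending only on $b$. In general it applies after $\varphi$ is continued by its tangents near $\pm1$. Some truncation is unavoidable, since a cell of arbitrarily small probability can make the distance infinite.

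### 2.2. Copies of Features

If the cell of a candidate set $S$ can be simulated from the selected features $T$, with the correct joint distribution with the label, then $T$ is at least as informative as $S$. However, the joint histogram of $T$ and $S$ has far more than $N$ cells, so we cannot estimate the conditional distribution. We construct a copy that only reproduces a few two-way tables.

Fix $\varepsilon\in(0,1)$ and $\delta\in(0,1/4]$, and put
$$\gamma=\frac{\varepsilon^2}{96},\quad t_*=\Big\lceil\frac2\gamma\Big\rceil,\quad \eta=\frac1{t_*^2},\quad \Lambda=\ln\frac{10t_*^2\binom nm^{t_*}}{\delta},\quad a=\Big\lceil\frac{8(2k+\Lambda)}{\eta^2}\Big\rceil .$$

Draw independent uniform indices $I_1,I_2,\ldots$ from $\{1,\ldots,N\}$. Put labeled observations in the distinct positions among $I_1,\ldots,I_\ell$, and put the remaining observations in the other positions. The resulting pool $(x_i,y_i)_{i\le N}$, with the unobserved labels included, is an i.i.d. sample independent of the indices. The labels $y_{I_1},\ldots,y_{I_\ell}$ are known. Write $\mathbf y=(y_1,\ldots,y_N)^{\mathrm T}$. Also draw independent lists $A_1,\ldots,A_{t_*}$, each consisting of $a$ independent uniform indices.

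For a matrix $M$, let $M(i)$ be its $i$th row. Let $\|M\|_\square=\max|g^{\mathrm T}Mh|$ over vectors $g,h$ with entries in $[-1,1]$. The maximum is attained at sign vectors.

Given a sequence $S_1,\ldots,S_t$ of $m$-subsets with $t\le t_*$, we define matrices recursively. Let $D_0=\mathbf 1$ be the column of $N$ ones. Let $C_t$ be the $N\times k$ matrix whose $i$th row is the indicator of the cell of $x_i$ in the histogram on $S_t$. For a row-stochastic $N\times k$ matrix $Q$, put
$$F_t(Q)=\max_{0\le s<t}\Big\|\frac1ND_s^{\mathrm T}Q-\frac1a\sum_{i\in A_t}D_s(i)^{\mathrm T}C_t(i)\Big\|_\square .\tag{3}$$
The *copy* $Q_t$ is a row-stochastic matrix such that
$$F_t(Q_t)\le2\min_QF_t(Q)+\eta .\tag{4}$$
It is computed by a fixed deterministic procedure from $D_0,\ldots,D_{t-1}$ and the sums over $A_t$ in (3). Finally, $D_t=C_t-Q_t$.

The copy uses no labels, and it sees the new features only at the positions in $A_t$. It can be found in polynomial time. Indeed, by Grothendieck's inequality the semidefinite relaxation of $\|\cdot\|_\square$ is an efficiently computable norm between $\|\cdot\|_\square$ and $2\|\cdot\|_\square$ [19]. Substituting it in (3) and solving the convex program to accuracy $\eta$ gives (4).

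For cells $j=1,\ldots,k$, define
$$w_j=\frac{((C_t+Q_t)^{\mathrm T}\mathbf 1)_j}{2N},\qquad \beta_j=\frac{(D_t^{\mathrm T}\mathbf y)_j}{2Nw_j}\in[-1,1],$$
with $\beta_j=0$ if $w_j=0$. Note that $\sum_jw_j=1$. We measure the contrast between $S_t$ and its copy by
$$\Delta_t=\frac1N\|D_t^{\mathrm T}\mathbf y\|_1=2\sum_jw_j|\beta_j|,\qquad V_t=\sum_jw_j\beta_j^2 .$$
The next two lemmas show that a small contrast certifies (1), and that large contrasts cannot occur many times.

**Lemma 1.** *Let $N\ge8a/\varepsilon$. Fix $S_1,\ldots,S_t$ and put $T=S_1\cup\dots\cup S_{t-1}$. With probability at least $1-(2t+5)e^{-\Lambda}$,*
$$\|D_s^{\mathrm T}D_t\|_\square\le4\eta N\quad\text{for all }0\le s<t,\tag{5}$$
$$W_\theta(S_t)\le W_\theta(T)+\Delta_t+\varepsilon/2\quad\text{for all }\theta\in[-1,1].\tag{6}$$

**Lemma 2.** *If (5) holds for every initial segment of $S_1,\ldots,S_t$, then $V_1+\dots+V_t\le2$.*

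### 2.3. Empirical Contrast

The contrasts depend on all $N$ labels, but few labels are needed to test them. Put
$$H=\max\{k,\lceil30\Lambda/\gamma^2\rceil\},\qquad\lambda=\sqrt{\frac{30\Lambda}{\gamma^2H}}\le1,\qquad p=P\{\operatorname{Poi}(\lambda)\ge2\}.$$
Draw $R\sim\operatorname{Poi}(\lambda H)$ once for all tests. The test for a sequence $S_1,\ldots,S_t$ is as follows.

1. Give cell $j$ a total of $n_j=\lceil Hw_j\rceil$ slots. If $n_j>0$, put $\kappa_j=Hw_j/n_j\le1$.
2. For each $i=I_1,\ldots,I_R$, toss a fair coin. On heads, send the sign $y_i$ to the cell indicated by $C_t(i)$. On tails, send $-y_i$ to a cell drawn from $Q_t(i)$. Place the sign in a uniformly chosen slot of that cell.
3. Add $\operatorname{Poi}(\lambda(1-\kappa_j))$ fair random signs to each slot of cell $j$, independently.
4. In each slot with at least two signs, multiply two of them chosen at random without replacement. Let $Z$ be the sum of these products.

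The test is *positive* if $Z>2\gamma pH$ and *negative* otherwise. If $R\le\ell$, it uses only observed labels.

**Lemma 3.** *For a fixed sequence, with probability at least $1-2e^{-\Lambda}$, a positive test implies $V_t>\gamma$ and a negative test implies $\Delta_t<\varepsilon/2$.*

### 2.4. Algorithm for Feature Selection

If $R>\ell$, the algorithm returns the empty set. Otherwise it proceeds in steps $t=1,2,\ldots$

At step $t$, the sets $S_1,\ldots,S_{t-1}$ have already been chosen. The algorithm tests the sequence $S_1,\ldots,S_{t-1},S$ for every $m$-subset $S$. If all tests are negative, or if $t=t_*$, it returns $T=S_1\cup\dots\cup S_{t-1}$. Otherwise it takes as $S_t$ any set with a positive test and continues.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Let $L=\ln\big(\binom nm/\delta\big)$ and*
$$\ell\ge c_0\big(\varepsilon^{-3}\sqrt{kL}+\varepsilon^{-6}L\big),\qquad \ell+u\ge c_0\,\varepsilon^{-11}(k+L).\tag{7}$$
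*Then the algorithm returns at most $192m/\varepsilon^2$ features. For every distribution of $(x,y)$, they satisfy (1), and hence (2), with probability at least $1-\delta$. The running time is $\binom nm$ times a polynomial in $n$ and $N$.*

All proofs are given in the Appendix.

## 3. LOWER BOUNDS AND OPTIMALITY OF THE METHOD

In this section the features are binary, so $k=2^m$.

### 3.1. Labeled and Unlabeled Sample Sizes

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $10\le m\le r\le n/2$, $0<\alpha<1/25$, and $L_r=m\ln(n/r)$. Consider a rule that returns a set $T$ of at most $r$ features. Suppose it achieves $\operatorname{err}(T)<1/25$ with probability at least $3/4$ whenever some $m$-subset has Bayes error at most $\alpha$. Then*
$$\ell\ \ge\ c\left(L_r+\sqrt{kL_r}\,\exp\frac{c\alpha k}{\ell+u}\right).\tag{8}$$

Without the exponential factor, (8) extends the noiseless bound of [6] to $r>m$. The exponential factor is the main point. For $u=0$ it forces $\ell=\Omega(\alpha k/\ln k)$, even when $r=n/2$.

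The proof starts from a random function of $m$ features. Such a function is normally revealed by observations that share a cell and have equal labels. We cancel this evidence by planting small point masses in a few cells, using the following weights.

**Lemma 4.** *For every integer $d\ge1$ there are positive $\sigma_0,\ldots,\sigma_d$ and real $\nu_0,\ldots,\nu_d$ such that*
$$\sum_i|\nu_i|\le192d,\qquad\sum_i\sigma_i|\nu_i|\le3,\qquad\sum_i\sigma_i^2|\nu_i|\le1,$$
*and the numbers $e_j=\sum_i\nu_ie^{-\sigma_i}\sigma_i^j/j!$ satisfy $e_1=1$ and $\sum_{j\ge2}2^j|e_j|\le e^{-d}$.*

Theorem 2 also applies to rules designed for a single criterion. Let $\varphi$ be convex, $B$-Lipschitz, and not affine, and let $g$ be its chord on $[-1,1]$ minus $\varphi$. Then $g(0)>0$ and
$$g(0)(1-|f|)\le g(f)\le2B(1-|f|).$$
Hence $J_\varphi(T)\ge J_\varphi(S)-\varepsilon$ implies $2g(0)\operatorname{err}(T)\le4B\operatorname{err}(S)+\varepsilon$, and the theorem applies when $\alpha$ and $\varepsilon$ are small enough. For the symmetrized Kullback–Leibler distance, first flip each label with probability $1/4$. This halves $f$ and puts the class probabilities in $[1/4,3/4]$, so $B$ and $1/g(0)$ are bounded by absolute constants.

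### 3.2. The Number of Retained Features

**Theorem 3.** *Let $9\le m\le r\le m/(20000\,\varepsilon^2)$ and $n\ge4r$. Every $(r,\varepsilon)$-selector uses more than $k^{2/3}$ labels. This holds for every $u$, even if the features are known to be uniformly distributed.*

Thus the square-root rate requires order $m/\varepsilon^2$ retained features, as in Theorem 1.

### 3.3. The Value of Unlabeled Data

**Corollary.** *Fix $\varepsilon\le1/20$. Let $m\ge10$, $r=\lfloor192m/\varepsilon^2\rfloor$, $n\ge2r$, and $L=\ln\binom nm$. The following hold for $(r,\varepsilon)$-selectors, with constants independent of $m$ and $n$.*

*(a) If unlabeled data are available, the least number of labels is $\Theta(\sqrt{kL}+L)$.*

*(b) The least total sample size at which $O(\sqrt{kL}+L)$ labels suffice is $\Theta(k+L)$.*

*(c) If $u=0$, the number of labels is $\Omega\big(L+k/\ln(2+k/L)\big)$.*

When $\ln n=2^{o(m)}$, selection therefore costs $2^{m/2+o(m)}$ labels with unlabeled data and $2^{m+o(m)}$ without them. For a given number of labels, unlabeled data asymptotically double the number of jointly acting features that can be handled.

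## 4. CONCLUSION

Contrast features can be selected under an arbitrary distribution from about the square root of the number of labels needed to train a classifier. This requires both an unlabeled sample comparable to the histogram size and a constant-factor allowance in the number of features. Neither is sufficient alone. The method does not estimate the distance between the classes. It certifies that the selected features can simulate each competitor, which is why one selection serves all criteria.

The sample bounds match for fixed $\varepsilon$. We have not optimized the constants or the powers of $\varepsilon$ in (7), and the algorithm enumerates all $m$-subsets. We also do not prove that the trade-off (8) is attained when $\ell+u=o(k)$.

## APPENDIX

**Proof of Lemma 1.** Condition on the pool and on $A_1,\ldots,A_{t-1}$. This fixes $C_t$ and all $D_s$ with $s<t$. For sign vectors $g,h$, the numbers $(D_s(i)g)(C_t(i)h)$ lie in $[-2,2]$. Hoeffding's inequality for the list $A_t$ and a union bound give
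$$P\{F_t(C_t)>\eta\}\le2t\,4^ke^{-a\eta^2/8}\le2te^{-\Lambda}.$$
Outside this event, (4) gives $F_t(Q_t)\le3\eta$, and (5) follows from the triangle inequality. In particular, $\|D_t^{\mathrm T}\mathbf 1\|_1\le4\eta N$.

We need three more estimates. First, by Hoeffding's inequality and a union bound over $2^k$ sign vectors, each of the inequalities
$$\|C_t^{\mathrm T}\mathbf y-\mathbb EC_t^{\mathrm T}\mathbf y\|_1\le\eta N,\qquad\|C_t^{\mathrm T}\mathbf 1-\mathbb EC_t^{\mathrm T}\mathbf 1\|_1\le\eta N\tag{A.1}$$
fails with probability at most $2^ke^{-N\eta^2/2}\le e^{-\Lambda}$.

Second, let $\mathbf f=(f_T(x_i))_{i\le N}$. Condition on $A_1,\ldots,A_t$, on the features $T$ of all observations, and on all features of the observations in $A_t$. By the recursive construction, this determines $D_0,\ldots,D_{t-1}$ and $Q_t$. The labels $y_i$ with $i\notin A_t$ remain independent, with means $f_T(x_i)$. For a sign vector $h$, the corresponding terms $(y_i-f_T(x_i))\,Q_t(i)h$ are centered and have ranges of length at most $2$. The positions in $A_t$ contribute at most $2a$ in total. The same union bound gives
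$$\|Q_t^{\mathrm T}(\mathbf y-\mathbf f)\|_1\le\eta N+2a\tag{A.2}$$
except with probability $e^{-\Lambda}$.

Third, by the Dvoretzky–Kiefer–Wolfowitz inequality [20], the empirical distribution function of $f_T$ is uniformly within $\eta$ of the true one, except with probability $2e^{-2N\eta^2}\le2e^{-\Lambda}$. Since $Q_t$ is row-stochastic, integration by parts then gives, for all $\theta$,
$$\|Q_t^{\mathrm T}(\mathbf f-\theta\mathbf 1)\|_1\le\sum_i|f_T(x_i)-\theta|\le N(W_\theta(T)+2\eta).\tag{A.3}$$

Now $NW_\theta(S_t)=\|\mathbb EC_t^{\mathrm T}(\mathbf y-\theta\mathbf 1)\|_1$, and
$$C_t^{\mathrm T}(\mathbf y-\theta\mathbf 1)=D_t^{\mathrm T}\mathbf y-\theta D_t^{\mathrm T}\mathbf 1+Q_t^{\mathrm T}(\mathbf y-\mathbf f)+Q_t^{\mathrm T}(\mathbf f-\theta\mathbf 1).$$
Combining (A.1)–(A.3), we obtain
$$W_\theta(S_t)\le W_\theta(T)+\Delta_t+9\eta+2a/N.$$
Each of the last two terms is at most $\varepsilon/4$, which proves (6). ∎

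**Proof of Lemma 2.** Use the inner product $\langle v,v'\rangle=v^{\mathrm T}v'/N$. Let $\beta^{(s)}$ be the vector $\beta$ at step $s$, and put $v_s=D_s\beta^{(s)}$. By definition, $\langle\mathbf y,v_s\rangle=2V_s$. Jensen's inequality in each row gives
$$\|v_s\|^2\le2\|C_s\beta^{(s)}\|^2+2\|Q_s\beta^{(s)}\|^2\le4V_s.$$
By (5), $|\langle v_s,v_{s'}\rangle|\le4\eta$ for $s\ne s'$. Therefore
$$0\le\Big\|\mathbf y-\frac12\sum_{s=1}^tv_s\Big\|^2\le1-2\sum_sV_s+\sum_sV_s+t^2\eta\le2-\sum_sV_s.\qquad∎$$

**Proof of Lemma 3.** Condition on the pool and the lists $A_s$, and omit the cells with $w_j=0$. A sign sent in step 2 reaches cell $j$ with probability $w_j$, and its conditional mean is then $\beta_j$. By Poisson splitting, the slots are independent after step 3. A slot of cell $j$ contains $\operatorname{Poi}(\lambda)$ independent signs with mean $\kappa_j\beta_j$. Hence
$$\mathbb EZ=pHG,\qquad G=\frac1H\sum_jn_j\kappa_j^2\beta_j^2=\sum_jw_j\kappa_j\beta_j^2\le V_t.$$
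There are at most $H+k\le2H$ slots, and $\sum_jn_j\kappa_j|\beta_j|=H\Delta_t/2$. The Cauchy–Schwarz inequality therefore gives $G\ge\Delta_t^2/8$.

The terms of $Z$ are independent and bounded by $1$ in absolute value, and their variances sum to at most $2pH$. Since $p\ge\lambda^2/6$, Bernstein's inequality yields
$$P\{|Z-\mathbb EZ|\ge\gamma pH\}\le2e^{-\gamma^2pH/5}\le2e^{-\Lambda}.$$
Outside this event, a positive test gives $V_t\ge G>\gamma$. A negative test gives $G<3\gamma=\varepsilon^2/32$, so $\Delta_t<\varepsilon/2$. ∎

**Proof of Theorem 1.** We have $\Lambda=O(L/\varepsilon^2)$ and $\lambda H\le\sqrt{30k\Lambda}/\gamma+31\Lambda/\gamma^2$. For large $c_0$, condition (7) thus implies $\ell\ge2\lambda H$ and $N\ge8a/\varepsilon$. Since $\lambda H\ge\lambda^2H\ge30\Lambda$, the Poisson tail bound gives $P\{R>\ell\}\le e^{-\lambda H/3}\le e^{-\Lambda}$.

Assign the auxiliary randomness of a test in advance to each of the at most $t_*\binom nm^{t_*}$ sequences of length at most $t_*$. By the choice of $\Lambda$, with probability at least $1-\delta$ we have $R\le\ell$ and the conclusions of Lemmas 1 and 3 hold for all these sequences. This includes the sequences that the algorithm chooses adaptively.

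On this event, a positive test at step $t_*$ would give $V_1+\dots+V_{t_*}>t_*\gamma\ge2$, contrary to Lemma 2. So all tests are negative at the stopping step. Lemma 3 and (6) then give (1).

Finally, $|T|\le(t_*-1)m<192m/\varepsilon^2$, and the algorithm computes at most $t_*\binom nm$ copies and tests. ∎

**Proof of Lemma 4.** Take $\sigma_0=1/(64d)$ and $\sigma_i=i^2/(16d)$ for $1\le i\le d$. Let $\mu_i=\prod_{j\ne i}\sigma_j/(\sigma_j-\sigma_i)$ be the Lagrange weights for evaluation at zero. Then $\sum_i\mu_i=1$ and $\sum_i\mu_i\sigma_i^j=0$ for $1\le j\le d$.

By Wallis' product, $0<\mu_0=\prod_{j=1}^d4j^2/(4j^2-1)\le\pi/2$. For $i\ge1$,
$$|\mu_i|=\frac{2}{4i^2-1}\cdot\frac{(d!)^2}{(d-i)!\,(d+i)!}=\frac2{4i^2-1}\prod_{j=1}^i\Big(1-\frac{2j-1}{d+j}\Big)\le\frac{2e^{-i^2/(2d)}}{4i^2-1}.$$
Put $\nu_i=\mu_ie^{\sigma_i}/\sigma_i$. Then $\sigma_0|\nu_0|\le2$, and $\sigma_i|\nu_i|\le2/(4i^2-1)$ for $i\ge1$. Summation gives
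$$\sum_i\sigma_i|\nu_i|\le3,\qquad\sum_i|\nu_i|\le\frac3{\sigma_0}=192d,\qquad\sum_i\sigma_i^2|\nu_i|\le\frac1{32}+\frac1{24}.$$

Next, $e_j=\sum_i\mu_i\sigma_i^{j-1}/j!$ for $j\ge1$. So $e_1=1$ and $e_2=\dots=e_{d+1}=0$. Since $\sum_i|\mu_i|\le3$ and $\sigma_i\le d/16$,
$$\sum_{j\ge d+2}2^j|e_j|\le3\sum_{j\ge d+1}\frac{(d/8)^j}{j!}\le3\cdot8^{-d-1}e^d\le e^{-d}.\qquad∎$$

**Proof of Theorem 2.** Put $q=\ell/N$ and $\rho=64N/k$. We use two versions of one construction. In the *plain* version, $\xi=0$. The *masked* version is defined when $d=\lfloor\alpha/(50000\rho)\rfloor\ge1$. It uses the weights of Lemma 4 and $\xi=\rho\sum_i|\nu_i|\le\alpha/256$.

*Step 1: a random distribution.* Choose an $m$-subset $S$ uniformly at random. Its cells $z$ partition $\{-1,1\}^n$. Let $U_z$ be the uniform probability measure on $z\times\{-1,1\}$. Independently for each cell, draw $a_z\sim\operatorname{Poi}(\xi)$ and define a measure $\Gamma_z$ as follows.

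- If $a_z=0$, draw a fair sign $s_z$ and put $\Gamma_z=\rho(1+s_zy)U_z$. We call such a cell *pure*.
- If $a_z\ge1$, draw $a_z$ independent triples $(i_j,x_j,y_j)$ with probabilities proportional to $|\nu_i|\,U_z(x,y)$. If $a_z$ is even, condition them on the event $\prod_jy_j\operatorname{sgn}\nu_{i_j}=-1$. Put $\Gamma_z=\rho U_z+\sum_j\sigma_{i_j}\delta_{(x_j,y_j)}$, where $\delta_{(x,y)}$ is the unit point mass.

The conditioning event has probability $1/2$ and is independent of the indices $i_j$. Let $\Gamma=\sum_z\Gamma_z$. Its total mass $|\Gamma|$ is at least $\rho k$. The distribution of $(x,y)$ is $\Gamma/|\Gamma|$.

*Step 2: a successful rule retains all of $S$.* Each of the following three statements fails with probability at most $1/64$.

(i) $\operatorname{err}(S)\le\alpha$. Indeed, the misclassified mass is zero in a pure cell and at most $\rho/2$ when $a_z=1$. When $a_z\ge2$, it is at most $\rho/2$ plus the sum of the point masses. A point mass has mean size at most $3\rho/\xi$, and $\mathbb E[a_z;\,a_z\ge2]\le\xi^2$. So the expected misclassified mass per cell is at most $4\rho\xi$. Thus $\mathbb E\operatorname{err}(S)\le4\xi\le\alpha/64$, and Markov's inequality applies.

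(ii) $|\Gamma|\le5\rho k$. The sum of all point masses is compound Poisson, with mean at most $3\rho k$ and variance at most $\rho k$. Apply Chebyshev's inequality and $\rho k\ge64$.

(iii) For each feature in $S$, among the $k/2$ pairs of cells that differ only in this feature, at least $k/5$ consist of pure cells with opposite signs. These pairs are independent, and each has the property with probability $e^{-2\xi}/2\ge0.49$. By Hoeffding's inequality, the failure probability is at most $me^{-0.0081k}\le1/64$ for $m\ge10$.

If $T$ omits a feature of $S$, each corresponding pair in (iii) contributes misclassified mass $\rho$. Under (ii) and (iii), this gives $\operatorname{err}(T)\ge1/25$.

Generate a Poisson process with intensity $\Gamma$, and keep each label independently with probability $q$. Apply the rule to $\ell$ labeled and $u$ unlabeled points chosen at random without replacement. If there are too few points, return the empty set. By Chebyshev's inequality this happens with probability at most $1/8$. Otherwise the rule receives independent samples from $\Gamma/|\Gamma|$. Consequently,
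$$P\{S\subseteq T\}\ge\frac34-\frac3{64}-\frac18>\frac12.$$

*Step 3: a reference experiment.* Modify Step 1 by omitting the conditioning and by putting $\Gamma_z=\rho U_z$ when $a_z=0$. The point masses now form a homogeneous Poisson process on the whole cube, so the data are independent of $S$. In this experiment,
$$P\{S\subseteq T\}\le(r/n)^m=e^{-L_r}.$$

Given $S$, the cells are independent in both experiments. Let $P_1$ and $P_0$ be the laws of the data in one cell in the original and the reference experiment. By symmetry, their divergence does not depend on $S$ or on the cell. The data processing inequality for the event $\{S\subseteq T\}$ gives
$$k\operatorname{KL}(P_1\|P_0)\ge\tfrac12L_r-\ln2\ge\tfrac13L_r.\tag{A.4}$$

Let $b$ denote the number of labeled points in the cell. In the plain version, $b\sim\operatorname{Poi}(\rho q)$ and
$$\operatorname{KL}(P_1\|P_0)=\ln2\cdot\mathbb E(b-1)_+\le\min\{\rho q,(\rho q)^2\}.$$
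Since $\rho q=64\ell/k$, inequality (A.4) gives, for every $u$ and an absolute $c_1>0$,
$$\ell\ge c_1\big(L_r+\sqrt{kL_r}\big).\tag{A.5}$$
If $d=0$, then $\alpha k/N$ is bounded by an absolute constant, and (A.5) implies (8). It remains to treat the masked version.

*Step 4: cancellation.* Introduce a variable $X_{x,y}$ for each labeled point of the cell and a variable $X_x$ for each unlabeled point. We identify a law of the counts with its generating function. Put $\zeta=qX_{x,y}+(1-q)X_x$, let $\langle\cdot\rangle$ denote averaging over $(x,y)\sim U_z$, and define
$$G_0=e^{\rho\langle\zeta-1\rangle},\qquad\Theta=\rho\langle y\zeta\rangle,$$
$$\Phi=\rho\sum_i|\nu_i|\langle e^{\sigma_i(\zeta-1)}\rangle,\qquad\Psi=\rho\sum_i\nu_i\langle ye^{\sigma_i(\zeta-1)}\rangle.$$
Then $P_0=e^{-\xi}G_0e^\Phi$. A pure cell with sign $s$ has generating function $G_0e^{s\Theta}$. For even $a_z\ge2$, the conditioning multiplies the probability of a list of triples by $1-\prod_jy_j\operatorname{sgn}\nu_{i_j}$. Hence
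$$P_1=e^{-\xi}G_0\big[\cosh\Theta+(e^\Phi-1)-(\cosh\Psi-1)\big],$$
$$P_1-P_0=e^{-\xi}G_0(\cosh\Theta-\cosh\Psi).\tag{A.6}$$

For a power series, let $\|\cdot\|$ be the sum of the absolute values of its coefficients, where a monomial of degree $b$ in the variables $X_{x,y}$ has weight $2^b$. This norm is submultiplicative. We have $\|G_0\|=e^{\rho q}$. Also $\Theta=\rho q\langle yX_{x,y}\rangle$, so $\|\Theta\|=2\rho q$.

By the definition of $e_j$, we have $\Psi=\rho\sum_{j\ge0}e_j\langle y\zeta^j\rangle$. The term $j=0$ vanishes, and the term $j=1$ equals $\Theta$. In the other terms, the monomial $((1-q)X_x)^j$ cancels on averaging over $y$. Therefore
$$\|\langle y\zeta^j\rangle\|\le(1+q)^j-(1-q)^j\le2^jq.$$
By Lemma 4, $\|\Psi-\Theta\|\le\rho qe^{-d}$. Expansion in power series now gives
$$\|\cosh\Psi-\cosh\Theta\|\le\cosh\big(\|\Theta\|+\|\Psi-\Theta\|\big)-\cosh\|\Theta\|\le\rho qe^{-d}\sinh(3\rho q).\tag{A.7}$$

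The likelihood ratio of a pure cell with respect to the intensity $\rho U_z$ is at most $2^b$. The conditioning changes the remaining mixture weights by a factor of at most $2$. Hence $P_1\le2^{b+1}P_0$ at every outcome. Using (A.6), (A.7), and $\rho\le1/50000$, we obtain
$$\operatorname{KL}(P_1\|P_0)\le\sum\frac{(P_1-P_0)^2}{P_0}\le2\|P_1-P_0\|\le7(\rho q)^2e^{-d},$$
where the sum is over outcomes.

By (A.4), $\ell\ge c_2\sqrt{kL_r}\,e^{d/2}$ for an absolute $c_2>0$. Since $d\ge\alpha k/(64\cdot10^5N)$, this and (A.5) prove (8). ∎

**Proof of Theorem 3.** Put $b=\lfloor m/9\rfloor\ge m/17$, and let $M$ be the least odd integer with $M\ge2r/b$. Then $M\le36r/m<1/(512\varepsilon^2)$.

Take $m-b$ base features, whose values define $k_0=2^{m-b}\ge k^{8/9}$ cells. Take also $M$ further disjoint blocks of $b$ features each. This uses at most $m+b+2r\le n$ features. Let $x$ be uniform, and let $v_j\in\{-1,1\}$ be the product of the features in block $j$.

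Let $\operatorname{Maj}$ be the majority function of $M$ signs. Its correlation with each argument is
$$\omega=2^{1-M}\binom{M-1}{(M-1)/2}\ge\frac1{\sqrt{2M}}>16\varepsilon.$$
Choose a block $J$ uniformly at random. Independently for each cell, draw fair signs $s_0,\ldots,s_M$ and choose one of two regression functions with equal probabilities:
$$f(v)=\frac\omega4s_Jv_J\qquad\text{or}\qquad f(v)=\frac{s_0}2+\frac14\big(\operatorname{Maj}(s_1v_1,\ldots,s_Mv_M)-\omega s_Jv_J\big).$$
Both are bounded by $1$ in absolute value. Let $\mathbb E[y\mid x]=f(v)$ in that cell.

Consider any set of features that contains the base features. In a cell of the second type, $f$ has constant sign and mean $s_0/2$. So the cell contributes $1/(2k_0)$ to $W_0$, whichever other features are retained. A cell of the first type contributes $\omega/(4k_0)$ if all of block $J$ is retained, and zero otherwise.

Except with probability $e^{-k_0/8}\le e^{-32}$, at least a quarter of the cells are of the first type. The base features and block $J$ together form an $m$-subset, and adding the base features to $T$ cannot decrease $W_0(T)$. Since $\omega/16>\varepsilon$, condition (1) then forces $T$ to contain block $J$.

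We claim that the labels of at most three objects in one cell have a joint law that does not depend on $J$. This law is determined by the moments of $f$ of orders at most three over the random choices in the cell. Odd moments vanish, because reversing all signs $s_j$ reverses $f$. In the second moment $\mathbb Ef(v)f(v')$, the only term depending on $J$ is $\omega^2v_Jv'_J/16$ for the first type and $-\omega^2v_Jv'_J/16$ for the second. These cancel, which proves the claim.

Suppose $\ell\le k^{2/3}$. The probability that some cell contains four labeled objects is at most $\ell^4/(24k_0^3)\le1/24$. Conditionally on the complementary event, the data are independent of $J$. The set $T$ contains at most $r/b\le M/2$ whole blocks. The probability of achieving (1) is therefore at most $1/2+1/24+e^{-32}<3/4$, so the rule is not an $(r,\varepsilon)$-selector. ∎

**Proof of the Corollary.** Since $n\ge2r$ and $m\ln(n/m)\le L\le m\ln(en/m)$, the quantities $L$ and $L_r$ have the same order for fixed $\varepsilon$. The upper bounds follow from Theorem 1 with $\delta=1/4$.

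A selector satisfies the hypothesis of Theorem 2 with $\alpha=1/100$, because $\alpha+\varepsilon/2<1/25$. This proves (a).

For (b), if $L\ge k$, then $N\ge\ell=\Omega(k+L)$. If $L<k$ and $\ell=O(\sqrt{kL})$, the exponential in (8) is bounded, so $N=\Omega(k)$.

For (c), we have $\ell=\Omega(L)$. In addition, either $\ell\ge k$, or (8) with $u=0$ gives $k/\ell=O(\ln(2+k/L))$. ∎

## REFERENCES

1. Blum, A. and Langley, P., Selection of Relevant Features and Examples in Machine Learning, *Artif. Intell.*, 1997, vol. 97, pp. 245–271.
2. Koller, D. and Sahami, M., Toward Optimal Feature Selection, *Proc. 13th Int. Conf. on Machine Learning*, 1996, pp. 284–292.
3. Tsurko, V.V. and Michalski, A.I., The Contrast Features Selection with Empirical Data, *Autom. Remote Control*, 2016, vol. 77, no. 12, pp. 2212–2226.
4. Vapnik, V.N. and Chervonenkis, A.Ya., *Teoriya raspoznavaniya obrazov* (Theory of Pattern Recognition), Moscow: Nauka, 1974.
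5. Valiant, G. and Valiant, P., Estimating the Unseen: Improved Estimators for Entropy and Other Properties, *J. ACM*, 2017, vol. 64, no. 6.
6. Beretta, L., Harms, N., and Koch, C., Feature Selection and Junta Testing are Statistically Equivalent, arXiv:2505.04604, 2025.
7. Iyer, V., Tal, A., and Whitmeyer, M., Junta Distance Approximation with Sub-Exponential Queries, *Proc. 36th Computational Complexity Conf.*, 2021, arXiv:2106.00287.
8. Golovnev, A., Pál, D., and Szörényi, B., The Information-Theoretic Value of Unlabeled Data in Semi-Supervised Learning, arXiv:1901.05515, 2019.
9. Azar, E. and Nadler, B., Semi-Supervised Sparse Gaussian Classification: Provable Benefits of Unlabeled Data, arXiv:2409.03335, 2024.
10. Kong, W. and Valiant, G., Estimating Learnability in the Sublinear Data Regime, arXiv:1805.01626, 2018.
11. Blackwell, D., Equivalent Comparisons of Experiments, *Ann. Math. Statist.*, 1953, vol. 24, pp. 265–272.
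12. Le Cam, L., Sufficiency and Approximate Sufficiency, *Ann. Math. Statist.*, 1964, vol. 35, pp. 1419–1455.
13. van Rooyen, B. and Williamson, R.C., Le Cam Meets LeCun: Deficiency and Generic Feature Learning, arXiv:1402.4884, 2014.
14. Candès, E., Fan, Y., Janson, L., and Lv, J., Panning for Gold: "Model-X" Knockoffs for High Dimensional Controlled Variable Selection, *J. Roy. Statist. Soc. B*, 2018, vol. 80, no. 3, pp. 551–577.
15. Frieze, A. and Kannan, R., Quick Approximation to Matrices and Applications, *Combinatorica*, 1999, vol. 19, no. 2, pp. 175–220.
16. Gopalan, P., Kalai, A.T., Reingold, O., Sharan, V., and Wieder, U., Omnipredictors, arXiv:2109.05389, 2021.
17. Diakonikolas, I. and Kane, D.M., A New Approach for Testing Properties of Discrete Distributions, *Proc. 57th IEEE Symp. on Foundations of Computer Science*, 2016, pp. 685–694.
18. Wu, Y. and Yang, P., Chebyshev Polynomials, Moment Matching, and Optimal Estimation of the Unseen, *Ann. Statist.*, 2019, vol. 47, no. 2, pp. 857–883.
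19. Alon, N. and Naor, A., Approximating the Cut-Norm via Grothendieck's Inequality, *SIAM J. Comput.*, 2006, vol. 35, no. 4, pp. 787–803.
20. Massart, P., The Tight Constant in the Dvoretzky–Kiefer–Wolfowitz Inequality, *Ann. Probab.*, 1990, vol. 18, no. 3, pp. 1269–1283.
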